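# The Complexity of Relativized Hyperequivalence of Logic Programs with Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truszczyński and Woltran classified the complexity of relativized hyperequivalence under supported, supported minimal and stable models. They asked what happens when models are compared only on a set of visible atoms. We answer that question for finite propositional programs and disjunctive contexts. The head alphabet, the body alphabet and the set of visible atoms may each be finite or cofinite, and each may be fixed or given as input. Every resulting problem is complete for coNP, $\Pi^P_2$, $\Pi^P_3$, $\Pi^P_4$, PSPACE, EXPTIME, or the complement of an even level of the Boolean hierarchy over NP or $\Sigma^P_2$. We determine which class applies in each case. The earlier classification is the special case in which all atoms are visible.

## 1 Introduction

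This paper is about deciding whether one logic program can replace another when some atoms are hidden from the user. Our main result is a complete complexity classification for supported, supported minimal and stable models, with contexts restricted by finite or cofinite head and body alphabets.

Two programs are *hyperequivalent* relative to a class of contexts if they behave alike after any context from the class is added to both. The best known examples are strong equivalence (Lifschitz et al. 2001) and uniform equivalence (Eiter and Fink 2003). Woltran (2008) unified them through the classes $\mathcal{HB}(A,B)$ of programs with head atoms in $A$ and body atoms in $B$. Truszczyński and Woltran (2008) carried that approach over to supported and supported minimal models. They later classified the problems for finite and cofinite alphabets, and found each to be coNP-complete or $\Pi^P_2$-complete (Truszczyński and Woltran 2009).

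A second line of work compares stable models after projecting them onto a set $C$. Eiter et al. (2005) obtained $\Pi^P_4$-completeness for contexts over a single alphabet. Oetsch et al. (2007) obtained $\Pi^P_3$-completeness for contexts consisting of facts. Later studies of the single-alphabet setting concern the elimination of connectives (Pührer and Tompits 2009), non-ground programs (Geibinger and Tompits 2019) and forgetting (Saribatur and Woltran 2024).

Truszczyński and Woltran (2009, Section 7) asked for these two lines to be combined. They noted that projection had not been studied for supported and supported minimal models. They also left open, for all three semantics, its complexity when alphabets are given by their complements.

We settle these questions. Theorem 12 extends their entire classification to every finite or cofinite $C$, fixed or given as input. For example, take $C=\emptyset$, so that only the existence of models is observed.

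- If $A$ is a fixed nonempty finite set and $B$ is input, the problem is $\Pi^P_2$-complete for supported models, $\Pi^P_4$-complete for stable models and PSPACE-complete for supported minimal models.
- If both $A$ and $B$ are input, the problem is EXPTIME-complete under all three semantics, even when the compared programs are normal.

The proofs rest on one fixpoint characterization for the three semantics. It builds on the comparison of reduct models by Eiter et al. (2005) and on the order on interpretations introduced by Woltran (2008). Like Fink (2011), we work with countermodels.

## 2 Motivation

Two implementations of a module seldom use the same auxiliary atoms. Their models then differ even if no user can tell the implementations apart.

**Example 1.** Let $P=\{a\leftarrow c\}$ and $Q=\{h\leftarrow c;\ a\leftarrow h\}$, and let $R$ be a program without $h$. Under each of the three semantics, the models of $Q\cup R$ arise from those of $P\cup R$ by adding $h$ whenever $c$ is present. So the programs are interchangeable once $h$ is hidden. ∎

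Hiding also gives contexts new ways to distinguish programs.

**Example 2.** Let $P=\{h\leftarrow\}$ and $Q=\emptyset$, and let contexts have arbitrary heads and empty bodies. If no atom is visible, the programs are equivalent. If an atom $w\ne h$ is visible, the context $\{w\vee h\leftarrow\}$ separates them, since only $Q$ then yields a model containing $w$. ∎

In Example 2, no set of non-disjunctive facts separates the programs while $h$ is hidden, and the decisive atom $w$ occurs in neither program. A characterization must account for both effects.

## 3 Technical Preliminaries

**Programs and semantics.** We fix a countably infinite set $At$ of atoms. A *program* is a finite set of rules $H\leftarrow B^+,\mathit{not}\,B^-$, where the head $H$ is read as a disjunction. It is *normal* if each head has at most one atom. A rule with an empty head is a *constraint*. The atoms of $P$ form the set $At(P)$. The reduct $P^Y$ consists of the rules $H\leftarrow B^+$ for which $B^-\cap Y=\emptyset$. The symbol $\subset$ denotes proper inclusion.

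A rule *supports* $y$ in $Y$ if $Y$ satisfies its body and $H\cap Y=\{y\}$. A model $Y$ of $P$ is

- *supported* if every atom of $Y$ is supported by a rule of $P$;
- *supported minimal* if it is supported and no $Z\subset Y$ is a model of $P$;
- *stable* if no $Z\subset Y$ is a model of $P^Y$.

Stable models are supported. We let $\sigma$ range over supp, suppmin and stable, and write $\sigma(P)$ for the corresponding set of models. We write $P_Y$ for $P^Y$ if $\sigma$ is stable, and for $P$ otherwise.

Given $A,B,C\subseteq At$, we write $P\sqsubseteq Q$ if, for every (disjunctive) $R\in\mathcal{HB}(A,B)$,
$$\{Y\cap C\mid Y\in\sigma(P\cup R)\}\subseteq\{Y\cap C\mid Y\in\sigma(Q\cup R)\}.$$
We write $P\equiv Q$ if $P\sqsubseteq Q$ and $Q\sqsubseteq P$.

**Decision problems.** Our problems ask whether $P\equiv Q$. Each of $A,B,C$ is specified by a finite set, either directly or as its complement. That finite set is either fixed or part of the input. We call an alphabet

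- *small* if it is fixed and finite;
- *large* if it is fixed and cofinite;
- *free* if it is part of the input, in either form.

The label stable$^n$ refers to stable models with $P$ and $Q$ normal. A problem is *covered* if, in all its instances, $A\cap(B\cup C)$ is infinite and $A\cup B\cup C=At$.

Each problem falls under exactly one of eight cases. The first three are:

1. $A$ and $B$ are large.
2. $B$ is large and $A$ is not.
3. $C$ is large and $B$ is not.

In the other five, neither $B$ nor $C$ is large:

4. $A$ is not small and the problem is not covered.
5. The problem is covered.
6. $A$ is small and $B$ is free.
7. $A$ and $B$ are small and $C$ is free.
8. $A$, $B$ and $C$ are small.

In these terms, the known classification reads as follows.

**Theorem 1** (Truszczyński and Woltran 2009). *Let $C$ be fixed to $At$. The problems for supp and stable$^n$ are coNP-complete. So are those for suppmin if $B$ is large or $A$ is fixed to $At$, and those for stable if $A$ and $B$ are large. All other problems are $\Pi^P_2$-complete.*

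**A characterization of hyperequivalence with projection.** A *point* is a pair $(b,x)$ of finite sets $b\subseteq B$ and $x\subseteq A$. We call $b$ its *level*. For a finite set $Y$, let
$$[Y]=(Y\cap B,\,Y\cap A),\qquad [Y]-y=(Y\cap B,\,(Y\cap A)\setminus\{y\}).$$
For supp and suppmin, $(b,x)\preceq(b',x')$ means that $b=b'$ and $x\subseteq x'$. For stable, it means that $b\supseteq b'$ and $x\subseteq x'$. We write ${\downarrow}G$ for the down-set generated by $G$.

The set $d_P(Y)$ of *demands* of a finite model $Y$ of $P$ consists of

- for supp and suppmin, the points $[Y]-y$ with $y\in Y$ not supported by $P$ in $Y$; and
- for suppmin and stable, the points $[Z]$ with $Z\subset Y$ and $Z\models P_Y$.

For $R\in\mathcal{HB}(A,B)$, let $\mathit{Rej}(R,Y)$ contain the points $(b,x)$ such that some rule of $R_Y$ has its body true in $b$ and its head disjoint from $x$. This is a down-set. For stable it depends on $Y$ only through $Y\cap B$, and otherwise it does not depend on $Y$.

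**Lemma 1.** *A finite set $Y$ is in $\sigma(P\cup R)$ if and only if $Y\models P$, $[Y]\notin \mathit{Rej}(R,Y)$ and $d_P(Y)\subseteq \mathit{Rej}(R,Y)$.*

*Proof.* We have $Z\models R_Y$ exactly when $[Z]\notin \mathit{Rej}(R,Y)$. If $Y\models R$, then $R$ supports $y$ in $Y$ exactly when $[Y]-y\in \mathit{Rej}(R,Y)$. The claim now restates the definitions. ∎

Throughout, $U=At(P\cup Q)$. An instance is *open* if $A\cap(B\cup C)\not\subseteq U$, and *closed* otherwise. A *match* of a model $Y\subseteq U$ of $P$ is a model $Y'\subseteq U$ of $Q$ such that $Y'\cap C=Y\cap C$ and

- in an open instance, $Y'\cap B=Y\cap B$ and $Y'\cap A\subseteq Y\cap A$;
- in a closed instance, $Y'\cap B=Y\cap B$ for supp and stable, and $Y'\cap B\subseteq Y\cap B$ for suppmin.

Let $Cl(Y)$ be the least down-set $G\supseteq d_P(Y)$ such that, for all matches $Y'$ of $Y$,
$$d_Q(Y')\subseteq G\ \text{ implies }\ [Y']\in G.\tag{1}$$

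**Theorem 2.** *For each $\sigma$ and all $A,B,C\subseteq At$, we have $P\sqsubseteq Q$ if and only if $[Y]\in Cl(Y)$ for every model $Y\subseteq U$ of $P$.*

The proof is in the appendix. When applying the theorem, we consider only models contained in $U$.

Clearly, $[Y]\in Cl(Y)$ if and only if $Y$ has a *derivation*. This is a sequence $Y_1,\dots,Y_m$ of matches with distinct points, $m\ge0$, such that
$$d_Q(Y_i)\subseteq G_{i-1}\ \ (1\le i\le m)\quad\text{and}\quad [Y]\in G_m,$$
where $G_i={\downarrow}(d_P(Y)\cup\{[Y_1],\dots,[Y_i]\})$. In particular, a single match $Y'$ with $[Y']=[Y]$ and $d_Q(Y')\subseteq{\downarrow}d_P(Y)$ suffices. We then say that $Y'$ *settles* $Y$.

A model $Y$ of $P$ is *viable* if $[Y]\notin{\downarrow}d_P(Y)$. Non-viable models can be ignored: those of $P$ have the empty derivation, and those of $Q$ add nothing through (1). A viable model of $P$ is contained in $At(P)\cup A$, since any further atom $u$ yields a demand $[Y]-u$ or $[Y\setminus\{u\}]$ above $[Y]$.

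**Lemma 2.**

(a) *If $U\subseteq C$, then whether $P\equiv Q$ depends only on $\sigma$, $P$, $Q$, $A\cap U$ and $B\cap U$.*

(b) *Let $U\cap A=\emptyset$ and, for suppmin, also $U\cap B=\emptyset$. Then $P\equiv Q$ if and only if $\sigma(P)$ and $\sigma(Q)$ have the same projections onto $B\cup C$.*

(c) *Let $\sigma$ be suppmin or stable, let the instance be open, and let $A\cup B\cup C=At$. Then replacing $C$ by $At$ does not affect whether $P\equiv Q$.*

*Proof.* (a) The only possible match of $Y$ is $Y$.

(b) Every demand $p$ of a model $Y$ satisfies $[Y]\preceq p$. So the viable models are those without demands, that is, the $\sigma$-models. The matches of $Y$ are the models of $Q$ that agree with $Y$ on $B\cup C$, and all have the point $[Y]$.

(c) Equivalence for $At$ implies equivalence for $C$. Conversely, let $P\equiv Q$ for $C$, and let $Y$ be viable for $P$. Each match $Y'$ satisfies $Y'\subseteq Y$ and $Y\setminus Y'\subseteq A$. Take a shortest derivation $Y_1,\dots,Y_m$. Its members are viable for $Q$, and $[Y]\preceq[Y_m]$, so $Y_m=Y$. By symmetry, $P$ and $Q$ have the same viable models.

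For $i<m$, the set $Y_i\subset Y$ is therefore a model of $P$, and hence of $P_Y$. So $[Y_i]\in d_P(Y)$, and $Y_i$ is redundant. Thus $m=1$ and $Y$ settles itself, which remains true for $C=At$. The same argument applies with $P$ and $Q$ exchanged. ∎

## 4 Results Common to the Three Semantics

### 4.1 Upper bounds

It suffices to bound the complexity of $P\sqsubseteq Q$. The word *bounded* means bounded by a constant that depends only on the problem.

**Lemma 3.** *Let $p$ have the form $[Z]$ or, if $\sigma$ is not stable, $[Z]-z$. Deciding $p\in{\downarrow}d_P(Y)$ is in NP. It takes polynomial time*

- *for supp and stable$^n$;*
- *for suppmin if $B$ is large;*
- *for stable if $A$ and $B$ are large.*

*Moreover, for stable$^n$ with $A$ small, generators of ${\downarrow}d_P(Y)$ can be listed in polynomial time.*

*Proof.* The demands $[Y]-y$ can be listed, and a set $Z'\subset Y$ with $Z'\models P_Y$ and $p\preceq[Z']$ can be guessed. For suppmin, $Z'$ must agree with $Z$ on $B$. For stable, it must agree with $Z$ on $A\cap B$. The largeness assumptions thus leave a bounded number of choices.

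Now let $P$ be normal and $\sigma$ stable. For $x\subseteq Y\cap A$, the Horn program $P^Y\cup x$ has a least model $L_x\subseteq Y$. We have $(b,x)\in{\downarrow}d_P(Y)$ exactly when $x\subseteq Y$, $L_x\ne Y$ and $L_x\cap B\subseteq b$. In particular, the points $[L_x]$ with $L_x\ne Y$ generate ${\downarrow}d_P(Y)$, and there are at most $2^{|A|}$ of them. ∎

**Theorem 3.** *All our problems are in EXPTIME. Suppose that $C$ is large, or that $B$ is large and $\sigma$ is not suppmin. Then the problem is in $\Pi^P_2$, and it is in coNP in the polynomial cases of Lemma 3.*

*Proof.* There are at most $2^{|U|}$ models. Their demands can be listed, and (1) can be iterated, in exponential time.

Under the extra assumption, each $Y$ has a bounded number of matches. To refute $P\sqsubseteq Q$, guess a model $Y$ of $P$, a set $T$ of matches, and one demand of each match outside $T$, with the atom or subset that witnesses it. Check that neither $[Y]$ nor any guessed demand belongs to
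$$G={\downarrow}(d_P(Y)\cup\{[Y']\mid Y'\in T\}).$$
If the check succeeds, $G$ satisfies (1), so $[Y]\notin Cl(Y)$. Conversely, if $[Y]\notin Cl(Y)$, we can take for $T$ the matches whose points lie in $Cl(Y)$. Lemma 3 gives the cost of the check. ∎

### 4.2 Lower bounds and small alphabets

New atoms in reductions are chosen outside the finite sets that specify the fixed alphabets. They therefore lie outside every small alphabet and inside every large one. We choose their membership in free alphabets.

We first collect some constructions. Any CNF can be expressed by constraints, and a disjunction of at most three CNFs has a CNF of polynomial size. A rule $u\leftarrow u,\tau$ excludes no model and supports a true atom $u$ whenever the conjunction $\tau$ holds. So models and support can be prescribed separately.

For a set $V$ of variables, let $V'=\{v'\mid v\in V\}$. We encode $I\subseteq V$ by $I^*=I\cup(V\setminus I)'$. For a clause $c$, the set $\hat c$ contains $v'$ for each literal $v$ of $c$, and $v$ for each literal $\neg v$. For a CNF $\varphi$ over $V$, let
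$$Ch(V)=\{v\leftarrow \mathit{not}\,v';\ \ v'\leftarrow \mathit{not}\,v;\ \ \leftarrow v,v'\mid v\in V\},$$
$$N(\varphi)=Ch(V)\cup\{\leftarrow\hat c\mid c\in\varphi\}.$$
The $\sigma$-models of $N(\varphi)$ are the sets $I^*$ with $I\models\varphi$. If $\varphi$ is unsatisfiable, $N(\varphi)$ has no models at all. Hence $N(\varphi)\equiv\{f\leftarrow;\ \leftarrow f\}$ exactly when $\varphi$ is unsatisfiable. This reduction, taken from Truszczyński and Woltran (2009), shows that **all our problems are coNP-hard**.

Next, let $\varphi$ be a CNF over *outer* variables $O$ and *inner* variables $V\neq\emptyset$, and let $g$ be a further atom. For $I\subseteq O$, put $M_I=\{g\}\cup I^*\cup V\cup V'$. We define a program $S(\varphi)$ for two of the semantics.

- For stable, we use the saturation technique of Eiter and Gottlob (1995). The program consists of $Ch(O)$, the constraint $\leftarrow\mathit{not}\,g$, the rules $g\leftarrow\hat c$ for $c\in\varphi$, and
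$$v\vee v'\leftarrow;\qquad g\leftarrow v,v';\qquad v\leftarrow g;\qquad v'\leftarrow g\qquad(v\in V).$$
Its models are the sets $M_I$. The proper subsets of $M_I$ that satisfy the reduct are the sets $I^*\cup J^*$ with $J\subseteq V$ and $I\cup J\models\varphi$.
- For suppmin, we prescribe as models the sets $M_I$ and the sets $\{g\}\cup I^*\cup J^*$ with $I\cup J\models\varphi$. We add $u\leftarrow u$ for each atom $u\ne g$, and $g\leftarrow g,v,v'$ for one $v\in V$. Thus $g$ is supported only in the sets $M_I$.

In both cases, the $\sigma$-models are the sets $M_I$ for which no $J$ satisfies $I\cup J\models\varphi$. Deciding whether one exists is $\Sigma^P_2$-hard.

Finally, let $e,e'$ be new atoms outside $A\cup B\cup C$. The program $P\oplus Q$ consists of $Ch(\{e\})$, the rules of $P$ with $e$ added to their bodies, and the rules of $Q$ with $e'$ added. Each model contains exactly one of $e,e'$. That atom is supported, and it is retained by every smaller model of the program or its reduct. So, for $R\in\mathcal{HB}(A,B)$,
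$$\sigma((P\oplus Q)\cup R)=\{Y\cup\{e\}\mid Y\in\sigma(P\cup R)\}\cup\{Y\cup\{e'\}\mid Y\in\sigma(Q\cup R)\}.\tag{2}$$

We can now settle Case 8. Let $\mathcal C$ be NP for supp and stable$^n$, and $\Sigma^P_2$ otherwise. The class $\mathrm{BH}_{2\ell}(\mathcal C)$ consists of the sets $\bigcup_{k=1}^{\ell}(L_{2k-1}\setminus L_{2k})$ with all $L_j\in\mathcal C$. Since $\mathcal C$ is closed under union and intersection, one may require $L_1\supseteq\dots\supseteq L_{2\ell}$ (Köbler et al. 1987; Cai et al. 1988).

For small $A,B,C$, put
$$Obs(P)=\{(R,\,Y\cap C)\mid R\in\mathcal{HB}(A,B),\ Y\in\sigma(P\cup R)\}.$$
As $P$ ranges over all programs (normal ones for stable$^n$), these sets form a finite family $\mathcal O$. It contains $\emptyset$ and, by (2), is closed under union. Let $\ell$ be the greatest length of a chain $\emptyset=O_0\subset\dots\subset O_\ell$ in $\mathcal O$. This positive constant depends only on the problem. For instance, $\ell=2^{|C|}$ if $A=B=\emptyset$.

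**Theorem 4.** *In Case 8, the problem is complete for $\mathrm{coBH}_{2\ell}(\mathcal C)$.*

*Proof.* For a fixed pair $(R,c)$, deciding $(R,c)\in Obs(P)$ is in $\mathcal C$. For stable$^n$, this follows from Lemma 1 and the last part of Lemma 3.

The *rank* of $O\in\mathcal O$ is the greatest length of a chain in $\mathcal O$ ending in $O$. Having rank at least $k$ means containing one of finitely many fixed sets. So the following conditions are in $\mathcal C$:

- $Obs(P)\cup Obs(Q)$ has rank at least $k$;
- both $Obs(P)$ and $Obs(Q)$ have rank at least $k$.

Rank is strictly monotone. Hence $P\not\equiv Q$ exactly when, for some $k$ with $1\le k\le\ell$, the first condition holds and the second fails. This proves membership.

For hardness, fix programs $T_k$ with $Obs(T_k)=O_k$ along a longest chain. Let $L_1\supseteq\dots\supseteq L_{2\ell}$ be in $\mathcal C$. Given a word $z$, use $N(\cdot)$ or $S(\cdot)$ to build programs $E_j$ over new atoms such that $E_j$ has a $\sigma$-model exactly when $z\in L_j$. Then $Obs(T_k\cup E_j)$ is $O_k$ if $z\in L_j$, and is empty otherwise. Put
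$$P=\bigoplus_{k=1}^{\ell}(T_k\cup E_{2k-1}),\qquad Q=\bigoplus_{k=1}^{\ell}(T_k\cup E_{2k}).$$
If $z$ lies in exactly $m$ of the sets $L_j$, then $Obs(P)=O_{\lceil m/2\rceil}$ and $Obs(Q)=O_{\lfloor m/2\rfloor}$. Thus $P\not\equiv Q$ exactly when $m$ is odd, as required. ∎

Our EXPTIME lower bounds use the next lemma, which is proved in the appendix.

**Lemma 4.** *Let $L$ be in EXPTIME. From a word $z$ one can compute in polynomial time a set $\Lambda$ of atoms, a nonempty set $K_0\subseteq\Lambda$, and a CNF and a normal program $M$ over $\Lambda$, with the following properties.*

*Write $Y_K=\Lambda\setminus K$. The models of the CNF are the sets $Y_K$ with $K\in\mathcal K$, where $\mathcal K$ is an antichain containing $K_0$. There are sets $D(K)\subseteq Y_K$, for $K\in\mathcal K$, such that:*

(a) *For $K\in\mathcal K$, the set $Y_K$ is a model of $M$ whose unsupported atoms are those of $D(K)$. A set $Z\subset Y_K$ satisfies $M^{Y_K}$ exactly when $D(K)\not\subseteq Z$.*

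(b) *For some $h\in K_0$, the reduct $M^{Y_K}$ is empty for all $K\subseteq K_0\setminus\{h\}$.*

(c) *Let $\Gamma$ be the least family of subsets of $\Lambda$ that is closed under supersets and contains $K\in\mathcal K$ whenever it contains $K\cup\{a\}$ for all $a\in D(K)$. Then $z\in L$ if and only if $K_0\in\Gamma$.*

In Cases 4 and 5 we place $\Lambda$ inside $A\setminus(B\cup C)$. Then $[Y_K]\preceq[Y_{K'}]$ means $K\supseteq K'$. Call a model *standard for* $K\in\mathcal K$ if its point is $[Y_K]$ and its demands generate
$${\downarrow}\{[Y_{K\cup\{a\}}]\mid a\in D(K)\}.$$
For standard matches, rule (1) is precisely the rule that defines $\Gamma$.

## 5 Supp-equivalence

**Theorem 5.** *For supp and stable$^n$, the problems in Cases 6 and 7 are $\Pi^P_2$-complete.*

*Proof.* The points of all matches of $Y$ have level $Y\cap B$. So a derivation has at most $2^{|A|}$ members. It can be guessed and, by Lemma 3, checked in polynomial time. This gives membership.

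For hardness, take $\forall X_1\exists X_2\,\varphi$ with $\varphi$ in CNF, and compare $Ch(X_1)$ with $N(\varphi)$. Keep all atoms outside $A$, and put exactly those of $X_1\cup X_1'$ into $B\cup C$. By Lemma 2(b), the programs are equivalent exactly when the formula is true. ∎

**Theorem 6.** *For supp, the problems in Cases 4 and 5 are EXPTIME-hard.*

*Proof.* Apply Lemma 4. List $K_0$ as $k_1,\dots,k_m$ with $k_m=h$, and put $F_i=\{k_1,\dots,k_i\}$. The program $Q$ consists of $M$, constraints admitting just the sets $Y_K$ with $K\in\mathcal K\cup\{F_0,\dots,F_{m-1}\}$, and the rules
$$u\leftarrow Y_{F_i},\ \mathit{not}\,F_i\qquad(0\le i<m,\ u\in Y_{F_{i+1}}).$$
Let $P=Q\cup\{k_1\leftarrow\Lambda\}$.

By Lemma 4(a), $Y_K$ is standard for each $K\in\mathcal K$. By Lemma 4(b), $d_Q(Y_{F_i})=\{[Y_{F_{i+1}}]\}$ for $i<m$. The two programs have the same models and demands, except that $d_P(\Lambda)=\emptyset$. So $Q\sqsubseteq P$, and $P\sqsubseteq Q$ holds exactly when $[\Lambda]\in Cl(\Lambda)$.

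Every model of $Q$ is a match of $\Lambda$, whether the instance is open or closed. If $K_0\in\Gamma$, rule (1) yields $[Y_{F_m}],\dots,[Y_{F_0}]=[\Lambda]$ in turn. If $K_0\notin\Gamma$, then no $F_i$ is in $\Gamma$. In that case ${\downarrow}\{[Y_K]\mid K\in\Gamma\}$ satisfies (1) and omits $[\Lambda]$. ∎

Together with Section 4, these theorems give the following result.

**Corollary 1.** *For supp, the problems are coNP-complete in Cases 1–3, EXPTIME-complete in Cases 4 and 5, and $\Pi^P_2$-complete in Cases 6 and 7.*

## 6 Suppmin-equivalence

### 6.1 Upper bounds

For suppmin, a model can have exponentially many matches even if $B$ is large. We show that a bounded number of levels is nevertheless enough to refute equivalence.

**Theorem 7.** *For suppmin, the problem is in coNP if $B$ is large, in PSPACE if $A$ is small, and in $\Pi^P_3$ if $A$ and $B$ are small.*

*Proof.* Let $B$ be large, and put $k=|At\setminus B|$. Let $\mathcal B$ be a family of subsets of $Y\cap B$ that contains $Y\cap B$. Define $Cl_{\mathcal B}(Y)$ like $Cl(Y)$, but require it also to contain all points whose level is not in $\mathcal B$. Then $Cl(Y)\subseteq Cl_{\mathcal B}(Y)$.

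At most $2^k|\mathcal B|$ sets $Z$ satisfy $Z\cap B\in\mathcal B$, and only these matter as matches or as sources of demands. So $[Y]\in Cl_{\mathcal B}(Y)$ can be decided in polynomial time. It remains to show that $[Y]\notin Cl(Y)$ implies $[Y]\notin Cl_{\mathcal B}(Y)$ for some $\mathcal B$ of bounded size.

Call a model $Z$ of $Q$ *alive* if $[Z]\notin Cl(Y)$. For $b\subseteq Y\cap B$, put
$$col(b)=\{Z\setminus B\mid Z\text{ is alive and }Z\cap B\subset b\}.$$
For each $n\in col(b)$, choose an alive $Z_{b,n}$ with $Z_{b,n}\setminus B=n$ and $Z_{b,n}\cap B\subset b$, such that $Z_{b,n}\cap B$ is inclusion-minimal. Call $b'=Z_{b,n}\cap B$ a *child* of $b$. By minimality, $col(b')\subseteq col(b)\setminus\{n\}$.

Each set thus has at most $2^k$ children, and each chain of children has at most $2^k$ steps. The family $\mathcal B$ consisting of $Y\cap B$ and its descendants therefore has bounded size.

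Let $G$ consist of $Cl(Y)$ and all points with level outside $\mathcal B$. It is a down-set that omits $[Y]$. To verify (1), take a match $Y'$ with $[Y']\notin G$. Then $b=Y'\cap B\in\mathcal B$, and $Y'$ has a demand $p\notin Cl(Y)$. If $p$ has level $b$, then $p\notin G$. Otherwise $p=[Z]$ for an alive $Z\subset Y'$ with $Z\cap B\subset b$. In that case $Z_{b,Z\setminus B}\subset Y'$, and its point is a demand of $Y'$ outside $G$. Hence $Cl_{\mathcal B}(Y)\subseteq G$, which proves the first claim.

Now let $A$ be small. Each level has $2^{|A|}$ points, and the demands of a match of level $b$ have levels contained in $b$. To compute $Cl(Y)$ at level $b$, start from ${\downarrow}d_P(Y)$ and iterate (1). Enumerate matches and demands one at a time, and recompute smaller levels recursively. The recursion has depth at most $|U|+1$, so polynomial space suffices.

If $B$ is small too, the total number of points is bounded. For each $Y$, guess a derivation and the members of $d_P(Y)$ that it uses, with witnesses. The inclusions required of the derivation can then be checked in coNP. This gives $\Pi^P_3$. ∎

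### 6.2 Lower bounds and exact complexity results

**Theorem 8.** *For suppmin, the problem is $\Pi^P_2$-hard in Case 3 unless $A$ is fixed to $At$. It is $\Pi^P_3$-hard in Case 7 and PSPACE-hard in Case 6.*

*Proof.* *Case 3.* We adapt a reduction of Truszczyński and Woltran (2009, Section 5.2). Given $\forall O\exists V\,\varphi$, let $P=S(\varphi)$, with $g\notin A$ and all other atoms outside $B$. Define $Q$ in the same way, but with the additional models $\{g\}\cup I^*$, in which $g$ is unsupported.

If the formula is false, $P$ has a supported minimal model and $Q$ has none. Suppose it is true. Only the sets $M_I$ can be viable. The additional demand $[\{g\}\cup I^*]$ of $M_I$ in $Q$ lies below a common demand $[\{g\}\cup I^*\cup J^*]$. So each $M_I$ settles itself in both directions, and $P\equiv Q$.

*Case 7.* Take $\forall X_1\exists X_2\forall V\,\neg\varphi$ with $\varphi$ in CNF. Compare $Ch(X_1)$ with $S(\varphi)$, where $O=X_1\cup X_2$. Keep all atoms outside $A\cup B$, and put exactly those of $X_1\cup X_1'$ into $C$. By Lemma 2(b), the programs are equivalent exactly when the formula is true.

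*Case 6.* Take $\mathsf Q_1x_1\dots\mathsf Q_nx_n\,\varphi$ with $\varphi$ in CNF. A *position of depth $i$* is a set consisting of exactly one of $x_j,x_j'$ for each $j\le i$, and of both for each $j>i$. Its *children* are its subsets that are positions of depth $i+1$. A position is *true* if the formula that remains after its $i$ assignments is true.

We introduce *tags*. For $i<n$, there is one tag $t_i$ if $x_{i+1}$ is universal, and there are two tags $t_{i,0},t_{i,1}$ if it is existential. There are also tags $t_n$ and $t_*$. The models of $Q$ are the sets $b\cup\{t\}$, with $b$ a position and $t$ a tag, such that one of the following holds:

- $t$ has index $i<n$ and $b$ has depth $i$;
- $t$ has index $i<n$, $b$ has depth $i+1$ and, if $t=t_{i,v}$, then $b$ gives $x_{i+1}$ the value $v$;
- $t=t_n$, and $b$ has depth $n$ and encodes a model of $\varphi$.

The program $P$ has one further model, $Y=b_0\cup\{t_*\}$, where $b_0$ is the position of depth $0$. Both families have polynomial CNFs, which say that exactly one tag holds and that each tag implies its own CNF.

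In both programs, a tag $t$ of index $i<n$ is supported by the rule $t\leftarrow t,x_{i+1},x_{i+1}'$. Every other tag or position atom $u$ is supported by $u\leftarrow u$. We put the position atoms into $B$, keep the tags outside $B$, and keep all these atoms outside $A\cup C$. We also add $\leftarrow a$ for each $a\in A$, which makes the instance closed.

Every model other than $Y$ settles itself in both directions. We have $d_P(Y)=\emptyset$, and all models of $Q$ are matches of $Y$. Models of the second kind are not viable, since their tag is unsupported. Models of the third kind have no demands. A model of the first kind demands the points of both children of $b$ if $t=t_i$, and the point of the child with value $v$ if $t=t_{i,v}$.

Hence $Cl(Y)$ consists of the points $(b,\emptyset)$ with $b$ a true position. So $P\equiv Q$ exactly when the formula is true. ∎

The next reduction works for stable models as well.

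**Theorem 9.** *For suppmin and stable$^n$, the problems in Case 4 are EXPTIME-hard.*

*Proof.* Apply Lemma 4. Since the problem is not covered, either $A\cap(B\cup C)$ is always finite, or some atom $g$ can be kept outside $A\cup B\cup C$.

In the first situation, let $Q$ consist of $M$, constraints admitting just the sets $Y_K$ with $K\in\mathcal K$, and $\leftarrow u$ for each $u\in A\cap(B\cup C)$. The instance is closed. Let
$$P=Q\cup\{u\leftarrow\mathit{not}\,K_0\mid u\in Y_{K_0}\}.$$
The models form an antichain, so each $Y_K$ is standard in $Q$ by Lemma 4(a). The only difference in $P$ is that $d_P(Y_{K_0})=\emptyset$. All models of $Q$ are matches of $Y_{K_0}$. Therefore $P\equiv Q$ exactly when $K_0\in\Gamma$.

In the second situation, let $Q$ consist of $M$, constraints requiring $\Lambda\setminus Y\in\mathcal K\cup\{\emptyset\}$ of a model $Y$, and the rules
$$g\leftarrow\mathit{not}\,k\quad(k\in\Lambda\setminus K_0),\qquad u\leftarrow k,\mathit{not}\,g\quad(u\in\Lambda,\ k\in K_0).$$
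Let
$$P=Q\cup\{g\leftarrow\mathit{not}\,k\mid k\in K_0\}\cup\{u\leftarrow\mathit{not}\,g\mid u\in\Lambda\}.$$
By Lemma 4(a,b) and the antichain property, the models are as follows.

| Set | In $P$ | In $Q$ |
|---|---|---|
| $Y_K\cup\{g\}$, $K\in\mathcal K\setminus\{K_0\}$ | standard for $K$ | standard for $K$ |
| $Y_{K_0}\cup\{g\}$ | standard for $K_0$ | not viable |
| $Y_{K_0}$ | not a model | standard for $K_0$ |
| $\Lambda\cup\{g\}$ | not viable | not viable |
| $\Lambda$ | no demands | demands generate ${\downarrow}\{[Y_{K_0}]\}$ |

In the non-viable entries, deleting $g$ gives a smaller model with the same point. For the last entry, the rules $u\leftarrow k,\mathit{not}\,g$ support all atoms of $\Lambda$. They also force each proper subset of $\Lambda$ that satisfies $Q_\Lambda$ to avoid $K_0$.

Since $g\notin A\cup B\cup C$, the two standard models for $K_0$ settle each other. Every other viable model settles itself, except for $\Lambda$ as a model of $P$. All models of $Q$ are matches of $\Lambda$, and (1) yields $[\Lambda]$ exactly when the standard models yield $[Y_{K_0}]$. Again, $P\equiv Q$ exactly when $K_0\in\Gamma$. ∎

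In Case 5, and in Case 3 with $A$ fixed to $At$, Lemma 2(c) applies to every instance. Theorem 1 then gives the complexity. We obtain the following result.

**Corollary 2.** *For suppmin, the problems are coNP-complete in Cases 1 and 2. In Cases 3 and 5, they are coNP-complete if $A$ is fixed to $At$, and $\Pi^P_2$-complete otherwise. They are EXPTIME-complete in Case 4, PSPACE-complete in Case 6 and $\Pi^P_3$-complete in Case 7.*

## 7 Stable-equivalence

### 7.1 Upper bounds

**Theorem 10.** *For stable with $A$ small, the problem is in $\Pi^P_4$. It is in $\Pi^P_3$ if, in addition, $B$ is small or $A=\emptyset$.*

*Proof.* As in Theorem 5, derivations have at most $2^{|A|}$ members. Checking one means testing that all demands of its members lie in certain down-sets. By Lemma 3, this is in $\Pi^P_2$. Quantifying universally over $Y$ and existentially over derivations gives $\Pi^P_4$.

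If $B$ is small, the last paragraph of the proof of Theorem 7 applies unchanged. If $A=\emptyset$, the bound follows from Lemma 2(b), since stability can be checked in coNP. ∎

### 7.2 Lower bounds and exact complexity results

**Theorem 11.** *For stable, the problem is $\Pi^P_2$-hard in Cases 2 and 3, and $\Pi^P_3$-hard in Cases 6 and 7. It is $\Pi^P_4$-hard in Case 6 if $A\ne\emptyset$.*

*Proof.* *Cases 2 and 3.* If $A$ is not large, compare $S(\varphi)$ with a program without models, using atoms outside $A$. By Lemma 2(b), they are equivalent exactly when $S(\varphi)$ has no stable model.

If $A$ is large, we are in Case 3. The problem with $A=C=At$ and $B=\emptyset$ is $\Pi^P_2$-hard by Theorem 1. Rename the atoms of one of its instances into $(A\cap C)\setminus B$. By Lemma 2(a), the answer is preserved.

*Cases 6 and 7.* Use the reduction for Case 7 in Theorem 8, with the stable version of $S(\varphi)$. Put $X_1\cup X_1'$ into one of $B,C$ that is free. Lemma 2(b) still applies.

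*Case 6 with $A\ne\emptyset$.* Take $\forall X_1\exists X_2\forall X_3\exists X_4\,\varphi$, with $\varphi$ in CNF and all blocks nonempty. Let $\tilde X_2$ be a copy of $X_2$, and let the CNF $\psi$ say that each variable of $X_2$ agrees with its copy. Define

- $T_1=S(\varphi)$, with outer variables $X_1$ and inner variables $X_2\cup X_3\cup X_4$;
- $T_2=S(\psi)$, with outer variables $X_1\cup\tilde X_2$ and inner variables $X_2\cup X_3$.

Both programs use the same atom $g$, taken from $A$. All their other atoms are outside $A\cup C$. Put into $B$ exactly the primed and unprimed atoms of $X_1\cup X_2\cup X_3$.

Below, $I_j$ ranges over subsets of $X_j$. The viable models of $T_1$ are the sets $M_{I_1}$. The demands of $M_{I_1}$ are the points
$$(I_1^*\cup I_2^*\cup I_3^*,\ \emptyset)\tag{3}$$
for which some $I_4$ satisfies $I_1\cup I_2\cup I_3\cup I_4\models\varphi$.

The viable matches of $M_{I_1}$ in $T_2$ correspond to the assignments $I_2$, placed on $\tilde X_2$. Each has the point $[M_{I_1}]$. Its demands are the points (3) for that $I_2$ and all $I_3$. Distinct points of the form (3) are incomparable. So $M_{I_1}$ has a derivation exactly when $\exists X_2\forall X_3\exists X_4\,\varphi$ holds under $I_1$.

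Thus $T_1\sqsubseteq T_2$ exactly when the formula is true. By (2), this is equivalent to $T_1\oplus T_2\equiv T_2$. ∎

We combine these bounds with Theorems 3, 5 and 9. Case 5 again follows from Lemma 2(c) and Theorem 1.

**Corollary 3.** *For stable, the problems are coNP-complete in Case 1, $\Pi^P_2$-complete in Cases 2, 3 and 5, EXPTIME-complete in Case 4, and $\Pi^P_3$-complete in Case 7. In Case 6, they are $\Pi^P_3$-complete if $A=\emptyset$, and $\Pi^P_4$-complete otherwise.*

*For stable$^n$, the problems are coNP-complete in Cases 1–3 and 5, EXPTIME-complete in Case 4, and $\Pi^P_2$-complete in Cases 6 and 7.*

## 8 Discussion

Corollaries 1–3 and Theorem 4 together give our main result.

**Theorem 12.** *Let each of $A,B,C$ be finite or cofinite, and fixed or part of the input. Deciding hyperequivalence of finite propositional programs relative to $\mathcal{HB}(A,B)$, with projection onto $C$, is complete under polynomial-time many-one reductions for the class shown in Table 1.*

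**Table 1.** In Cases 4–8, neither $B$ nor $C$ is large. The constant $\ell$ is defined before Theorem 4 and depends on the semantics and the alphabets.

| Case | supp | suppmin | stable | stable$^n$ |
|---|---|---|---|---|
| 1. $A,B$ large | coNP | coNP | coNP | coNP |
| 2. $B$ large, $A$ not | coNP | coNP | $\Pi^P_2$ | coNP |
| 3. $C$ large, $B$ not | coNP | $\Pi^P_2$ † | $\Pi^P_2$ | coNP |
| 4. $A$ not small, not covered | EXPTIME | EXPTIME | EXPTIME | EXPTIME |
| 5. covered | EXPTIME | $\Pi^P_2$ † | $\Pi^P_2$ | coNP |
| 6. $A$ small, $B$ free | $\Pi^P_2$ | PSPACE | $\Pi^P_4$ ‡ | $\Pi^P_2$ |
| 7. $A,B$ small, $C$ free | $\Pi^P_2$ | $\Pi^P_3$ | $\Pi^P_3$ | $\Pi^P_2$ |
| 8. $A,B,C$ small | $\mathrm{coBH}_{2\ell}(\mathrm{NP})$ | $\mathrm{coBH}_{2\ell}(\Sigma^P_2)$ | $\mathrm{coBH}_{2\ell}(\Sigma^P_2)$ | $\mathrm{coBH}_{2\ell}(\mathrm{NP})$ |

† coNP if $A$ is fixed to $At$. ‡ $\Pi^P_3$ if $A=\emptyset$.

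The classification of Truszczyński and Woltran is the part of the first three rows in which $C=At$. These rows show that hiding a fixed finite set of atoms never changes the complexity. Neither does any finite or cofinite projection when the body alphabet is large.

The other rows change the relation between the semantics. Without projection, the complexity never decreases from supp to suppmin to stable. With projection, supp has the highest class in Case 5, and suppmin has the highest class in Case 6.

Some questions remain. We define $\ell$ as the height of a finite family and have no general closed formula for it. Theorem 2 holds for arbitrary alphabets, but we have not classified the problems whose alphabets are neither finite nor cofinite. Finally, our contexts are disjunctive. Example 2 shows that allowing only normal contexts gives a different relation, which Table 1 does not address.

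## Appendix

### Proof of Theorem 2

($\Rightarrow$) Let $Y\subseteq U$ be a model of $P$ with $[Y]\notin G$, where $G=Cl(Y)$. We construct a separating context. Let $R_0$ consist of

- the constraints $\leftarrow u$ for $u\in(U\cap B)\setminus Y$;
- for supp and stable, the constraints $\leftarrow\mathit{not}\,u$ for $u\in Y\cap B$;
- for each $(b,x)\in G$ with $b\subseteq Y\cap B$, a rule with head $(U\cap A)\setminus x$ and positive body $b$. Its negative body is empty for stable, and is $(Y\cap B)\setminus b$ otherwise.

A set $Y'\subseteq U$ satisfies the first two groups exactly when $Y'\cap B=Y\cap B$, or $Y'\cap B\subseteq Y\cap B$ for suppmin. For such $Y'$, these groups contribute neither $[Y']$ nor any demand of $Y'$ to $\mathit{Rej}(R_0,Y')$. Among the points $(b,x)$ with $b\subseteq Y\cap B$ and $x\subseteq U\cap A$, the third group contributes exactly those in $G$.

By Lemma 1 and (1), $Y\in\sigma(P\cup R_0)$, while no match of $Y$ is in $\sigma(Q\cup R_0)$. In a closed instance, any member of $\sigma(Q\cup R_0)$ that agrees with $Y$ on $C$ would be a match. So $P\not\sqsubseteq Q$.

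In an open instance, pick $w\in(A\cap(B\cup C))\setminus U$. Obtain $R$ from $R_0$ by adding the rule $r$ with head $\{w\}\cup((U\cap A)\setminus Y)$ and positive body $Y\cap B$. If $w\in B$, add also $\leftarrow\mathit{not}\,w$.

The set $Y\cup\{w\}$ is a supported model of $P\cup R$. For suppmin and stable, the minimality of $Y$ leaves $Y$ as the only possible smaller model of the program or reduct, and $Y$ violates $r$. Hence $Y\cup\{w\}\in\sigma(P\cup R)$.

Suppose some member of $\sigma(Q\cup R)$ agrees with $Y\cup\{w\}$ on $C$. It contains $w$, because $w\in B\cup C$, so it has the form $Y'\cup\{w\}$ with $Y'\subseteq U$. The rule $r$ supports no atom of $Y'$. Also, a smaller model $Z\subset Y'$ of $(Q\cup R_0)_{Y'}$ would give the smaller model $Z\cup\{w\}$ of $(Q\cup R)_{Y'\cup\{w\}}$. Thus $Y'\in\sigma(Q\cup R_0)$.

Only $r$ can support $w$, so $Y\cap B\subseteq Y'$ and $Y'\cap A\subseteq Y$. Therefore $Y'$ is a match, a contradiction.

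($\Leftarrow$) Suppose $P\not\sqsubseteq Q$. Take a context $R$ and a set $Y\cup W\in\sigma(P\cup R)$, with $Y\subseteq U$ and $W\cap U=\emptyset$, that agrees on $C$ with no member of $\sigma(Q\cup R)$. The atoms of $W$ are supported by $R$, so $W\subseteq A$. In a closed instance, it follows that $W\cap(B\cup C)=\emptyset$.

Put $E=\mathit{Rej}(R,Y\cup W)$ and $(b,x)+W=(b\cup(W\cap B),\,x\cup W)$. Let $G$ consist of the points $p$ such that

- $p+W\in E$; and
- if the instance is open, $p\preceq[Z]$ for some $Z\subseteq Y$ with $Z\models P_Y$.

This is a down-set. By Lemma 1, it contains $d_P(Y)$ and omits $[Y]$. We show that it satisfies (1), which gives $[Y]\notin Cl(Y)$.

Suppose a match $Y'$ has $d_Q(Y')\subseteq G$ and $[Y']\notin G$. In an open instance, $[Y']\preceq[Y]$, so the second condition holds for $[Y']$. In either kind of instance, therefore, $[Y'\cup W]\notin E$.

If the instance is open, put $W'=W$. If it is closed, let $W'\subseteq W$ be minimal with $[Y'\cup W']\notin E$. The set $Y'\cup W'$ is a model of $Q$. It agrees with $Y\cup W$ on $C$ and, for stable, on $B$. Thus $\mathit{Rej}(R,Y'\cup W')=E$. Its demands are of three kinds, and we check that all lie in $E$.

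1. *Points $p+W'$ with $p\in d_Q(Y')$.* Here $p+W'\preceq p+W\in E$.

2. *For supp and suppmin, points $[Y'\cup W']-w$ with $w\in W'$.* In a closed instance, this point equals $[Y'\cup(W'\setminus\{w\})]$, which is in $E$ by minimality. In an open instance, it lies below $[Y\cup W]-w\in d_P(Y\cup W)\subseteq E$.

3. *For suppmin and stable, points $[Z\cup W'']$ with $W''\subset W'$, $Z\subseteq Y'$ and $Z\models Q_{Y'}$.* In a closed instance, use minimality if $Z=Y'$, and $[Z\cup W'']\preceq[Z]+W\in E$ otherwise. In an open instance, either $[Z]\in G$ or $[Z]=[Y']\preceq[Y]$. So $[Z]\preceq[Z']$ for some $Z'\subseteq Y$ with $Z'\models P_Y$. Then $[Z\cup W'']\preceq[Z'\cup W'']\in d_P(Y\cup W)\subseteq E$.

By Lemma 1, $Y'\cup W'\in\sigma(Q\cup R)$, a contradiction. ∎

### Proof of Lemma 4

We use machines with $n$ Boolean registers and finitely many lines. A configuration $(q,c)$ consists of a line $q$ and a vector $c\in\{0,1\}^n$. Each line carries one instruction. The *accepting* configurations form the least set that contains $(q,c)$ under the following conditions.

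| Instruction of $q$ | Condition |
|---|---|
| accept | none |
| and$(q_0,q_1)$ | both $(q_0,c)$ and $(q_1,c)$ accept |
| or$(q_0,q_1)$ | $(q_0,c)$ or $(q_1,c)$ accepts |
| test$(i,q_0,q_1)$ | $(q_{c_i},c)$ accepts |
| set$(i,v,q_0)$ | $(q_0,c)$ accepts, if $c_i=v$; otherwise $(q,c[i:=v])$ accepts |

EXPTIME equals alternating polynomial space (Chandra et al. 1981). Store the tape of an alternating machine for $L$ in the registers, and its state and head position in the line. Represent rejection by a loop. This gives, in polynomial time, a register machine and a configuration $(q_s,c_s)$ that accepts exactly when $z\in L$.

By inserting lines that set a spare register, we may assume two things. The lines named in an instruction differ from each other and from the line carrying it. No or-instruction names an or-line.

Let $\Lambda$ consist of the *register atoms* $x_{i,0},x_{i,1}$ and the *control atoms*, namely the lines and one more atom $h$. Put $c^*=\{x_{i,c_i}\mid 1\le i\le n\}$ and $K_0=c_s^*\cup\{q_s,h\}$. The next table defines $\mathcal K$ and $D$, with $c$ ranging over all vectors.

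| $K$ | Instruction of $q$ | $D(K)$ |
|---|---|---|
| $c^*\cup\{q,h\}$ | accept | $\emptyset$ |
| $c^*\cup\{q,h\}$ | and$(q_0,q_1)$ | $\{q_0,q_1\}$ |
| $c^*\cup\{q,h\}$ | test$(i,q_0,q_1)$ | $\{q_{c_i}\}$ |
| $c^*\cup\{q,h\}$ | set$(i,v,q_0)$ | $\{q_0\}$ if $c_i=v$, otherwise $\{x_{i,v}\}$ |
| $c^*\cup\{q,h\}$ | or$(q_0,q_1)$ | $\{q_0\}$ |
| $c^*\cup\{q,q_0\}$ | or$(q_0,q_1)$ | $\{q_1\}$ |
| $c^*\cup\{q,q_1\}$ | or$(q_0,q_1)$ | $\{h\}$ |

Our assumptions make $D$ well defined, with $D(K)\cap K=\emptyset$. All members of $\mathcal K$ have size $n+2$, so $\mathcal K$ is an antichain. The CNF says that exactly one atom of each register is false, that exactly two control atoms are false, and that these two form a pair from the table. It has polynomial size.

*Parts (a) and (b).* The *key* of $K$ consists of its two control atoms and, for a test or set instruction, its atom for register $i$. There are polynomially many keys. Each $K\in\mathcal K$ contains exactly one key, and that key determines $D(K)$. For each key $\kappa$ with associated set $D$, the program $M$ contains the rules
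$$u\leftarrow D,\ \mathit{not}\,\kappa\qquad\text{for control atoms }u\notin\kappa\cup D,$$
$$x_{i,v}\leftarrow D,\ \mathit{not}\,\kappa,\ \mathit{not}\,x_{i,1-v}\qquad\text{for register atoms }x_{i,v}\notin D.$$
For $K\in\mathcal K$, we get $M^{Y_K}=\{u\leftarrow D(K)\mid u\in Y_K\setminus D(K)\}$, which gives (a). A subset of $K_0\setminus\{h\}$ contains no key, which gives (b).

*Part (c).* We first show, by induction on acceptance, that $c^*\cup\{q,h\}\in\Gamma$ for every accepting $(q,c)$. This is immediate from the table and closure under supersets, except when $q$ is an or-line that accepts through $q_1$. In that case, from $c^*\cup\{q_1,h\}\in\Gamma$ we obtain, in turn,
$$c^*\cup\{q,q_1\}\in\Gamma,\qquad c^*\cup\{q,q_0\}\in\Gamma,\qquad c^*\cup\{q,h\}\in\Gamma.$$

Conversely, let $\Gamma'$ consist of the subsets of $\Lambda$ that contain $c^*\cup\{q\}$ for some accepting $(q,c)$. It is closed under supersets. Consider a row of the table, and suppose that $K\cup\{a\}\in\Gamma'$ for all $a\in D(K)$. The only configurations encoded within $K\cup\{a\}$ are $(q,c)$ and successors of it. For an and-line, $K\cup\{q_j\}$ encodes only $(q,c)$ and $(q_j,c)$. In every row it follows that $(q,c)$ accepts, so $K\in\Gamma'$.

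Hence $\Gamma\subseteq\Gamma'$. Thus $K_0\in\Gamma$ exactly when $(q_s,c_s)$ accepts. ∎

## References

Cai, J., Gundermann, T., Hartmanis, J., Hemachandra, L., Sewelson, V., Wagner, K. and Wechsung, G. 1988. The Boolean hierarchy I: Structural properties. *SIAM Journal on Computing* 17.

Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *Journal of the ACM* 28.

Eiter, T. and Fink, M. 2003. Uniform equivalence of logic programs under the stable model semantics. In *Proc. ICLP*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Eiter, T., Tompits, H. and Woltran, S. 2005. On solution correspondences in answer-set programming. In *Proc. IJCAI*.

Fink, M. 2011. A general framework for equivalences in answer-set programming by countermodels in the logic of here-and-there. *Theory and Practice of Logic Programming* 11. arXiv:1006.3021.

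Geibinger, T. and Tompits, H. 2019. Characterising relativised strong equivalence with projection for non-ground answer-set programs. In *Proc. JELIA*, 542–558.

Köbler, J., Schöning, U. and Wagner, K. 1987. The difference and truth-table hierarchies for NP. *RAIRO Informatique Théorique et Applications* 21, 419–435.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.

Oetsch, J., Tompits, H. and Woltran, S. 2007. Facts do not cease to exist because they are ignored: Relativised uniform equivalence with answer-set projection. In *Proc. AAAI*.

Pührer, J. and Tompits, H. 2009. Casting away disjunction and negation under a generalisation of strong equivalence with projection. In *Proc. LPNMR*, 264–276.

Saribatur, Z. G. and Woltran, S. 2024. A unified view on forgetting and strong equivalence notions in answer set programming. In *Proc. AAAI*. arXiv:2312.07993.

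Truszczyński, M. and Woltran, S. 2008. Hyperequivalence of logic programs with respect to supported models. In *Proc. AAAI*, 560–565.

Truszczyński, M. and Woltran, S. 2009. Relativized hyperequivalence of logic programs for modular programming. *Theory and Practice of Logic Programming* 9. arXiv:0907.4128.

Woltran, S. 2008. A common view on strong, uniform, and other notions of equivalence in answer-set programming. *Theory and Practice of Logic Programming* 8, 217–234.
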